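# The On-line Asymmetric Traveling Salesman Problem: Randomization and Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ausiello, Bonifaci and Laura proved that the best deterministic competitive ratio for the homing on-line asymmetric traveling salesman problem is $\frac{3+\sqrt5}{2}\simeq2.618$. We give a randomized algorithm that is $2.436$-competitive against an oblivious adversary, and we prove that no randomized algorithm has ratio below $2.395$ on all spaces. We also identify the optimal randomized ratio exactly, in terms of a game that involves only departure times. As a consequence, that ratio can be computed, and approached by an algorithm, to any precision. For deterministic algorithms on spaces of maximum asymmetry at most $K$, we show that the optimal ratio is $2$ when $K\le2$ and $\frac{3+\sqrt5}{2}-\Theta(1/K)$ as $K$ grows. All our algorithms compute optimal tours, with no restriction on running time.

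## 1 Introduction

The Asymmetric Traveling Salesman Problem (ATSP) asks for a shortest tour through a set of points when travel times may depend on the direction of travel. In its on-line version, OL-ATSP, the points are requested over time, while the server is already moving. We study the *homing* problem, in which the goal is to serve all requests and be back at the origin as early as possible. An algorithm is measured by its competitive ratio, that is, against a server that knows the input in advance but must respect the release times.

On symmetric spaces the best deterministic ratio is 2 [1,3]. Ausiello, Bonifaci and Laura [2] introduced the asymmetric problem and showed that its best deterministic ratio is $1+\phi$, where $\phi=\frac{1+\sqrt5}{2}$. They conjectured that a smaller ratio is possible when the asymmetry is bounded. The ratio falls to $3/2$ if the locations of the requests are announced beforehand [4], but we know of no published improvement on $1+\phi$ in the original model.

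The closest work on randomization is Krumke's algorithm RANDSLEEP for symmetric dial-a-ride problems [6]. It starts its routes on a randomly shifted geometric grid of times and has ratio $1+1/\ln2\simeq2.443$. That idea carries over to homing OL-ATSP (see the end of Section 4), so we take $2.443$ as the bound to beat.

Our main result is that the optimal randomized ratio $R$, against an oblivious adversary and over all spaces, satisfies
$$2.395\le R<2.436 .$$
Thus the shifted grid is not optimal, and our explicit algorithm is within 2% of the best possible. The lower bound also shows that asymmetry makes the problem harder even when random bits are available.

Both bounds rest on an exact reduction to a game with no geometry, in which one only chooses departure times. We do not obtain a closed form for $R$. We do show that, for every $\epsilon>0$, one finite linear program gives $R$ up to a factor $1+\epsilon$, together with a $(1+\epsilon)R$-competitive algorithm for all spaces. This is a *competitive-ratio approximation scheme*, a notion introduced for scheduling by Günther, Maurer, Megow and Wiese [5]. From their work we borrow the idea of rounding geometrically and forgetting the distant past.

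Finally, we prove the conjecture of [2] on bounded asymmetry and determine the order of the gain. Table 1 collects the bounds. In it,
$$\alpha_K=\max\Big\{1,\ \frac{K-1+\sqrt{5K^2+2K+1}}{2(K+1)}\Big\}.$$

| Algorithms | Spaces | Lower bound | Upper bound | Source |
|---|---|---|---|---|
| Deterministic | symmetric | $2$ | $2$ | [1,3] |
| Deterministic | all | $1+\phi$ | $1+\phi$ | [2] |
| Randomized | all | $2.395$ | $2.436$ | Theorems 2, 3 |
| Deterministic | asymmetry $\le2$ | $2$ | $2$ | [3], Theorem 5 |
| Deterministic | asymmetry $\le K$ | $\frac{1+\phi}{1+10/K}$ | $1+\alpha_K$ | Theorems 4, 5 |

**Table 1.** Competitive ratios for the homing problem.

Like the algorithms that attain the bounds in the first two rows, ours solve off-line instances exactly and are not claimed to run in polynomial time.

Section 2 fixes the model. Section 3 contains the reduction and the approximation scheme, and Section 4 the two numerical bounds. Section 5 treats bounded asymmetry, and Section 6 lists what remains open.

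## 2 The model

We use the model of [2]. A *space* is a set $M$ with an origin $O$ and a nonnegative distance $d$ that vanishes exactly on pairs of equal points and obeys the triangle inequality. Moreover, for all $x,y\in M$ there is a path $f:[0,1]\to M$ from $x$ to $y$ with $d(f(a),f(b))=(b-a)d(x,y)$ whenever $a\le b$. The *maximum asymmetry* of $M$ is $\sup_{x\ne y}d(x,y)/d(y,x)$.

A strongly connected directed graph with positive arc lengths *induces* a space in which each arc is a one-way segment. A server that has entered an arc can leave it only at its head.

An input is a finite sequence of requests $(t,x)$, each of which asks for a visit to $x$ at time $t$ or later. The server starts from $O$ at time 0 and has speed at most 1. An on-line algorithm learns of $(t,x)$ at time $t$, before making its decision for that instant. Its cost $Z^{\mathrm{OL}}$ is the time at which it has served all requests and is back at $O$. The optimal off-line cost is $Z^*$.

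A randomized algorithm is *$c$-competitive* if $\mathbb E[Z^{\mathrm{OL}}]\le cZ^*$ for every fixed input. We write $R$ for the infimum of the numbers $c$ such that every space admits a $c$-competitive randomized algorithm. We also write $a^+=\max\{a,0\}$.

## 3 Timetables

In this section we remove the geometry from the problem. A *history* is a nonempty sequence $z=(z_1<\dots<z_n)$ of positive reals, and $z^i$ is its prefix of length $i$. Informally, $z_i$ is both the time of the $i$th request and the length of a tour through the first $i$ requests.

Let $X\subseteq(0,\infty)$. A *timetable on $X$* assigns a real number $s(z)$ to every history with entries in $X$. With $s_i=s(z^i)$, we require:

- **(T1)** $s_n\ge z_n$;
- **(T2)** if $i<n$ and $s_i<z_{i+1}$, then $s_n\ge s_i+z_i$.

Here $s_i$ is the departure time planned after request $i$. Condition (T2) says that a tour which has started must be completed before another one starts.

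A *randomized timetable* is a random choice of a timetable, jointly measurable in the random seed and the history. Its *cost* is $\sup_z\mathbb E[s(z)]/z_n$. Let $\alpha(X)$ be the infimum of these costs, and let $\alpha^*=\alpha((0,\infty))$. Clearly $\alpha(X)\le\alpha^*$, and scaling $X$ does not change $\alpha(X)$.

We will show that $R=1+\alpha^*$. We begin with finite sets $X$.

**Lemma 1.** *Let $X$ be finite and let $D=\max X$. Then $\alpha(X)$ is the value of a finite matrix game. It is the cost of a randomized timetable whose values are all at most $2D$. Moreover, there is a distribution $\pi$ on histories such that $\mathbb E_\pi[s(z)/z_n]\ge\alpha(X)$ for every timetable $s$ on $X$.*

*Proof.* Let $\mathcal S$ be the finite set of timetables whose values are sums of elements of $X$, with repetitions allowed, and are at most $2D$. Given any timetable $s$, define $s'(z)$, by induction on the length of $z$, as the maximum of the following numbers:

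- the largest element of $X$ not exceeding $s(z)$;
- $s'_i+z_i$, for each $i<n$ with $s_i<z_{i+1}$.

Induction and (T2) give $s'\le s$. Hence, for $x\in X$, we have $s'(z)<x$ if and only if $s(z)<x$. It follows that $s'$ is a timetable. Each number of the second kind is less than $z_{i+1}+z_i\le2D$, so $s'\in\mathcal S$.

Every timetable is therefore pointwise at least as large as a member of $\mathcal S$. The lemma follows from the minimax theorem for the matrix $(s(z)/z_n)$, indexed by $s\in\mathcal S$ and by the histories in $X$. □

For an integer $m\ge1$, let $\beta=1+1/m$ and $X_m=\{\beta^0,\beta^1,\dots,\beta^{m^2-1}\}$.

**Lemma 2.** *From an optimal solution of the game for $X_m$ one obtains a randomized timetable on $(0,\infty)$ of cost at most $(1+15/m)\,\alpha(X_m)$.*

*Proof.* Let $P=m^2+2m$ and choose $U$ uniformly in $\{0,\dots,P-1\}$. Call the sets $\beta^{U+kP}X_m$, for $k\in\mathbb Z$, *windows*. For $y>0$, let $\bar y$ be the smallest number at least $y$ that belongs to a window. Independently of $U$, draw a timetable from the optimal distribution of Lemma 1, and use a scaled copy of it in each window.

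Given a history $z$, form $\bar z_1,\dots,\bar z_n$, delete repetitions, and keep only the entries in the window of $\bar z_n$. Let $s(z)$ be the value that the timetable of this window assigns to the resulting history. Then $s_n\ge\bar z_n\ge z_n$, which is (T1).

For (T2), suppose that $i<n$ and $s_i<z_{i+1}$. Then $\bar z_i\le s_i<\bar z_{i+1}$. If $\bar z_i$ and $\bar z_n$ lie in the same window, (T2) for that window gives $s_n\ge s_i+\bar z_i$. Otherwise, let $D$ be the largest element of the window of $\bar z_i$. Then
$$s_i+z_i\le3D<\beta^{2m+1}D\le\bar z_n\le s_n .$$

It remains to bound the cost. Let $\beta^k$ be the smallest power of $\beta$ that is at least $z_n$. It lies outside all windows with probability $2m/P=2/(m+2)$, and in that case $\bar z_n\le\beta^{k+2m}<8\beta^k$. Thus
$$\mathbb E[\bar z_n]\le\Big(1+\frac1m\Big)\Big(1+\frac{14}{m+2}\Big)z_n\le\Big(1+\frac{15}m\Big)z_n .$$
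Since $\mathbb E[s(z)\mid U]\le\alpha(X_m)\bar z_n$, the claim follows. □

Next we show that on a suitable graph every algorithm, however it moves, essentially follows a timetable. The graph extends the two-request construction of [2] to arbitrarily many requests. Random labels prevent the server from anticipating them.

**Lemma 3.** *Let $X$ be finite and let $c<1+\alpha(X)$. There is a finite directed graph whose induced space admits no $c$-competitive randomized algorithm.*

*Proof.* Scale $X$ so that $\min X=1$, and put $D=\max X$. Fix an integer $N$ and a number $\epsilon>0$.

The vertices are $O$ and all pairs $(z,\ell)$, where $z$ is a history in $X$ of some length $n$ and $\ell\in\{1,\dots,N\}^n$. The *parent* of $(z,\ell)$ is obtained by deleting the last entry of both sequences; it is $O$ when $n=1$. Each vertex $(z,\ell)$ has a *long* arc of length $z_n$ coming from $O$, and a *short* arc of length $\epsilon$ going to its parent. There are no other arcs.

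Choose independent uniform labels $\lambda(x)\in\{1,\dots,N\}$ for $x\in X$, and set $v(z)=(z,(\lambda(z_1),\dots,\lambda(z_n)))$. The input $I(z)$ consists of the requests $(z_i,v(z^i))$ for $1\le i\le n$. The off-line server can take the long arc to $v(z)$ and return along short arcs, so
$$Z^*\le z_n+n\epsilon\le(1+|X|\epsilon)z_n .$$

Fix a deterministic algorithm. Say that it *guesses* $z$ if, on input $I(z)$, it enters a long arc to $v(z)$, or to a descendant of $v(z)$, strictly before time $z_n$. Its behavior before that time does not depend on $\lambda(z_n)$. It enters at most $D+1$ long arcs in that period, and each is a guess for at most one value of $\lambda(z_n)$. Hence, with probability at least $1-2^{|X|}(D+1)/N$, no history is guessed. Fix labels for which this is the case.

Let $s(z)$ be the last time at which, on input $I(z)$, the server enters a long arc before it serves the request at $v(z)$. This arc leads to $v(z)$ or to a descendant, so its length is at least $z_n$. Therefore
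$$Z^{\mathrm{OL}}\ge s(z)+z_n .$$

We claim that $s$ is a timetable. Condition (T1) holds because $z$ is not guessed. For (T2), suppose that $i<n$ and $s_i<z_{i+1}$. The inputs $I(z^i)$ and $I(z)$ agree before time $z_{i+1}$. So on $I(z)$, too, the server enters an arc of length at least $z_i$ at time $s_i$, and it is away from $O$ throughout $(s_i,s_i+z_i)$. It is at $O$ at time $s_n$, and $s_n\ge z_n>s_i$. Hence $s_n\ge s_i+z_i$.

Now draw $z$ from the distribution $\pi$ of Lemma 1, independently of the labels. We obtain
$$\mathbb E\Big[\frac{Z^{\mathrm{OL}}}{Z^*}\Big]\ge\Big(1-\frac{2^{|X|}(D+1)}N\Big)\frac{1+\alpha(X)}{1+|X|\epsilon}.$$
The right side exceeds $c$ when $N$ is large and $\epsilon$ is small. The input distribution does not depend on the algorithm, so by averaging (Yao's principle [7]) every randomized algorithm has expected ratio greater than $c$ on some fixed input. □

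Conversely, a timetable yields an algorithm for every space. Let $B(t)$ be the larger of two quantities: the latest release time up to $t$, and the length of a shortest tour from $O$ through all requests released up to $t$. Before the first request, set $B(t)=0$. The function $B$ is nondecreasing, changes only at release times, and never exceeds $Z^*$.

**Algorithm** FOLLOW($s$)
The *current history* at time $t$ is the list $z$ of the distinct positive values taken by $B$ up to time $t$. Whenever $t=s(z)$ for the current history, the server leaves $O$ and completes, at full speed, a shortest tour through the requests released so far. Between tours it stays at $O$.

**Lemma 4.** *If $s$ is a randomized timetable on $(0,\infty)$ of cost $\alpha$, then* FOLLOW($s$) *is well defined and $(1+\alpha)$-competitive on every space.*

*Proof.* Suppose that a tour starts at time $s_i$ with current history $z^i$, and that a later tour is due with current history $z^n$. Then $n>i$. The value $z_{i+1}$ appeared at a release time later than $s_i$, and it is at least that release time. So $s_i<z_{i+1}$, and (T2) gives $s_n\ge s_i+z_i$. The earlier tour has length at most $z_i$, so the server is back in time.

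If $B$ is always zero, so is the cost. Otherwise let $z$ be the final history. All requests are released by time $z_n\le s_n$. A tour through all of them therefore starts at time $s_n$, and
$$\mathbb E[Z^{\mathrm{OL}}]\le\mathbb E[s_n]+z_n\le(1+\alpha)Z^*. \qquad\square$$

**Theorem 1.** *The optimal randomized ratio for homing* OL-ATSP *is $R=1+\alpha^*$. For every $m\ge1$,*
$$1+\alpha(X_m)\le R\le1+(1+15/m)\,\alpha(X_m).$$
*A finite rational linear program, depending only on $m$, gives both $\alpha(X_m)$ and an algorithm that is $(1+15/m)R$-competitive on every space.*

*Proof.* Lemma 3 gives $R\ge1+\alpha(X_m)$, and Lemma 4 gives $R\le1+\alpha^*$. By Lemma 2,
$$\alpha(X_m)\le\alpha^*\le(1+15/m)\,\alpha(X_m).$$
This proves the displayed bounds and, as $m\to\infty$, the equality. The linear program is that of the matrix game in Lemma 1. Lemmas 2 and 4 turn its solution into the required algorithm. □

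## 4 Randomized homing OL-ATSP

We now bound $\alpha^*$ from both sides. For the lower bound, the adversary repeatedly multiplies the release time by a random factor between 1 and $\tau=1.395$. A timetable that always plans to leave at $\tau z_n$ never starts a tour while this process continues. We use a potential function to show that leaving earlier does not help on average.

Let $q=\tau/(\tau-1)=3.5316\ldots$, and for $f\ge0$ define
$$W(f)=\big((f/\tau)^q-1\big)^+,\qquad V(f)=0.995\,(\tau-1)\,W(f).$$
Both functions are nondecreasing and vanish on $[0,\tau]$.

**Lemma 5.** *Let $\xi$ be uniform in $(1,\tau)$.*

*(a) If $0\le f\le2$, then $V(f)-\mathbb E[V(f/\xi)]\le(f-\tau)^+$.*

*(b) If $1\le\sigma<\tau$, then $\mathbb E\big[V((\sigma+1)/\xi)\,\mathbf 1_{\xi>\sigma}\big]\ge\tau-\sigma$.*

*Proof.* (a) We may assume $f>\tau$. Put $\rho=f/\tau$. Since $1/(q-1)=\tau-1$,
$$\int_1^\rho W(f/x)\,dx=(\tau-1)(\rho^q-\rho)-(\rho-1)=(\tau-1)W(f)-(f-\tau).$$
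Consequently
$$V(f)-\mathbb E[V(f/\xi)]=0.995\,(f-\tau+\Delta),$$
where $\Delta=0$ if $\rho\le\tau$, and $\Delta=\int_\tau^\rho W(f/x)\,dx$ otherwise.

In the second case, the interval of integration has length at most $2/\tau-\tau<0.04$. The integrand is convex and vanishes at $x=\rho$. At $x=\tau$ it is at most $(2/\tau^2)^q-1<1.028^4-1<0.12$. Thus $\Delta<0.0024$. Also $f-\tau>\tau^2-\tau>0.55$, so $\Delta<0.005(f-\tau)$. This proves (a).

(b) Let $A$ be the average of $\big(\frac{\sigma+1}{\tau x}\big)^q$ over $x\in[\sigma,\tau]$. The expectation is at least $0.995(\tau-\sigma)(A-1)$, so it suffices to prove $A\ge2.006$.

Put $b=(\tau+\sigma)/2$ and $w=(\tau-\sigma)/(\tau+\sigma)<0.165$. Write $x=b(1+y)$, with $y$ uniform in $[-w,w]$. In the binomial series of $(1+y)^{-q}$, the odd terms have mean zero and the even terms are nonnegative. Hence
$$\mathbb E[(1+y)^{-q}]\ge1+\frac{q(q+1)}6w^2 .$$
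From $\sigma=b(1-w)$ and $\tau=b(1+w)$ we get
$$\frac{\sigma+1}{\tau b}=\frac{\tau+1}{\tau^2}\Big(1-\frac{\tau-1}{\tau+1}\,w\Big).$$
Bernoulli's inequality and the identity $q(\tau-1)=\tau$ now give
$$A\ge\Big(\frac{\tau+1}{\tau^2}\Big)^q\Big(1-\frac{\tau}{\tau+1}\,w\Big)\Big(1+\frac{q(q+1)}6w^2\Big).$$
The three constants here are $2.0816\ldots$, $0.5824\ldots$ and $2.6673\ldots$. Using $w<0.165$, we conclude that
$$
\begin{aligned}
A&\ge2.08\,(1-0.583w)(1+2.66w^2)\\
&\ge2.08\,(1-0.583w+2.4w^2)\\
&\ge2.08\,(1-0.583^2/9.6)>2.006 . \qquad\square
\end{aligned}
$$

**Theorem 2.** *For every $c<2.395$ there is a finite directed graph whose induced space admits no $c$-competitive randomized algorithm for homing* OL-ATSP.

*Proof.* By Lemmas 2 and 3, it is enough to show that $\alpha^*\ge\tau$. Let $\xi_1,\xi_2,\dots$ be independent and uniform in $(1,\tau)$. Set $z_1=1$ and $z_{j+1}=\xi_jz_j$. Fix a measurable timetable $s$, and define
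$$\sigma_j=\frac{s_j}{z_j},\qquad f_j=\frac1{z_j}\max\{s_i+z_i:\ i<j,\ s_i<z_{i+1}\},$$
where an empty maximum is 0. Both quantities are determined by $\xi_1,\dots,\xi_{j-1}$.

We have $f_j\le2$, and (T1) and (T2) give $\sigma_j\ge\max\{1,f_j\}$. Moreover $f_{j+1}\ge f_j/\xi_j$ always holds, and $f_{j+1}\ge(\sigma_j+1)/\xi_j$ holds when $\xi_j>\sigma_j$. We claim that
$$\sigma_j+\mathbb E[V(f_{j+1})\mid\xi_1,\dots,\xi_{j-1}]\ge\tau+V(f_j).$$
If $\sigma_j\ge\tau$, then $\sigma_j-\tau\ge(f_j-\tau)^+$, and the claim follows from Lemma 5(a). If $\sigma_j<\tau$, then $V(f_j)=0$, and it follows from Lemma 5(b).

Taking expectations and summing over $j$ gives
$$\sum_{j=1}^n\mathbb E[\sigma_j]\ge n\tau-V(2).$$
Average this inequality over a randomized timetable of cost $\alpha$. By Fubini's theorem, the left side becomes at most $n\alpha$. Letting $n\to\infty$ gives $\alpha\ge\tau$. □

For the upper bound we plan to leave at time $\theta(u)z_n$, where $u$ is uniform in $[0,1)$. When the history grows, we rotate $u$ modulo 1. This keeps $u$ uniform, and we choose $\theta$ so that the new plan never conflicts with a tour in progress.

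Let $r=1.1849$. For $u\in[0,1]$ define
$$\theta(u)=\exp\int_0^uh(v)\,dv,\qquad
h(v)=\begin{cases}\frac32\ln(2/r^2)=0.5307\ldots&\text{if }\frac16\le v\le\frac56,\\[2pt] 6\ln r=1.0179\ldots&\text{otherwise.}\end{cases}$$
The function $\theta$ increases continuously from 1 to 2. Since $h$ is symmetric about $1/2$, we have $\theta(u)\theta(1-u)=2$.

**Lemma 6.** *For $0\le a\le b\le1$,*
$$\frac{1+\theta(a)}2\le\frac{\theta(b)}{\theta(b-a)}\le\theta(a).$$

*Proof.* The logarithm of the middle term is the integral of $h$ over an interval $J\subseteq[0,1]$ of length $a$. For fixed $a$, this integral decreases as the overlap of $J$ with $C=[\frac16,\frac56]$ increases.

The interval $J$ either contains $C$ or avoids one of the two outer pieces of $[0,1]$. So the overlap is at least $\min\{(a-\frac16)^+,\frac23\}$, which is the overlap of $[0,a]$ with $C$. This proves the right inequality.

The overlap is at most $\min\{a,\frac23\}$. Let $\mu(a)$ be the value of the integral for this largest overlap. We must show that $\mu(a)\ge\ln\frac{1+\theta(a)}2$. Between consecutive points of the list $0,\frac16,\frac23,\frac56,1$, the function $\mu$ is affine and $\ln(1+\theta)$ is convex. It therefore suffices to check these five points:

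| $a$ | $0$ | $1/6$ | $2/3$ | $5/6$ | $1$ |
|---|---|---|---|---|---|
| $2e^{\mu(a)}$ | $2$ | $2(2/r^2)^{1/4}$ | $4/r^2>2.8$ | $4/r>3$ | $4$ |
| $1+\theta(a)$ | $2$ | $1+r$ | $<1+2/r<2.7$ | $1+2/r<2.7$ | $3$ |

At $a=1/6$ the inequality is equivalent to $r(1+r)^2\le4\sqrt2$. It holds because $r(1+r)^2<5.6565$ and $4\sqrt2>5.6568$. □

**Algorithm** ROTATE
Draw $u_1$ uniformly from $[0,1)$. For a history $z$, define
$$g_j=\theta^{-1}\big(\min\{2,z_{j+1}/z_j\}\big),\qquad u_{j+1}=(u_j-g_j)\bmod1,\qquad s(z)=\theta(u_n)z_n .$$
Run FOLLOW($s$).

**Theorem 3.** ROTATE *is $2.436$-competitive for homing* OL-ATSP *on every space. In fact, $R<2.436$.*

*Proof.* We first check that $s$ is a timetable. Condition (T1) is clear. For (T2), note that $z_{j+1}\ge\theta(g_j)z_j$, and consider two cases.

If $u_j\ge g_j$, the right inequality of Lemma 6 gives
$$s_{j+1}\ge z_j\,\theta(g_j)\,\theta(u_j-g_j)\ge z_j\theta(u_j)=s_j .$$
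If $u_j<g_j$, then $u_{j+1}=1-(g_j-u_j)$, and the left inequality gives
$$s_{j+1}\ge z_j\,\frac{2\theta(g_j)}{\theta(g_j-u_j)}\ge z_j(1+\theta(u_j))=s_j+z_j .$$
In particular, the numbers $s_j$ never decrease. If $s_i<z_{i+1}$, then $\theta(u_i)<\min\{2,z_{i+1}/z_i\}$, so the second case applies at step $i$. Hence $s_n\ge s_{i+1}\ge s_i+z_i$, which is (T2).

For a fixed history the shifts $g_j$ are constants, so $u_n$ is uniform. The cost of the timetable is therefore
$$\int_0^1\theta(u)\,du=\frac{r+1-2/r}{6\ln r}+\frac{2\,(2/r-r)}{3\ln(2/r^2)}<0.48824+0.94775<1.436 .$$
The theorem follows from Lemma 4. □

The same proof works with $\theta(u)=2^u$, for which it gives the ratio $1+1/\ln2$ of the shifted grid [6]. For that choice the left inequality of Lemma 6 has slack. Our function uses the slack to concentrate the waiting factor around $\sqrt2$.

## 5 Spaces with bounded asymmetry

We return to deterministic algorithms. For $K\ge1$, let $c(K)$ be the infimum of the numbers $c$ such that every space of maximum asymmetry at most $K$ admits a deterministic $c$-competitive algorithm. The lower bound below adapts the adversary of [2] to arcs that can be traveled backwards.

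**Theorem 4.** *For every $K\ge1$, we have $c(K)\ge(1+\phi)/(1+10/K)$.*

*Proof.* Put $\epsilon=5/K$. We may assume $\epsilon<1$, since otherwise the bound is trivial. Take vertices $O$, $A_i$ and $B_{i,j,t}$, for $i,j\in\{1,2\}$ and $t\in[1,2]$. The long arcs are $O\to A_i$, of length 1, and $O\to B_{i,j,t}$, of length $t$. The short arcs are $B_{i,j,t}\to A_i$ and $A_i\to O$, of length $\epsilon$. Any portion of an arc may also be traveled backwards, at $K$ times its length. Shortest-path distances define a space of maximum asymmetry at most $K$.

Removing $O$ leaves two isomorphic halves. We may assume that at time 1 the server is not in the half containing $A_1$. The adversary requests $A_1$ at that time. Let $t\ge1$ be the first subsequent time, if there is one, at which the server is on a long arc of this half, at position $\epsilon$ from its tail. If $t<\phi$, the adversary also requests $B_{1,j,t}$ at time $t$, choosing $j$ so that the server is not on the long arc to that vertex.

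We have $Z^*\le1+\epsilon$ when there is one request, and $Z^*\le t+2\epsilon$ when there are two. If the server ever crosses a portion of length $\epsilon$ of an arc backwards, it pays at least 5. Its ratio is then at least $5/(\phi+2\epsilon)\ge(1+\phi)/(1+2\epsilon)$.

Suppose it never does so. Then it must use a long arc to reach $A_1$, so $t$ exists. After time $t$ it cannot reach $O$ before time $t+1$. If $t\ge\phi$, its ratio is at least $(1+\phi)/(1+\epsilon)$. If $t<\phi$, it must return to $O$ and then cross the long arc to the second request. Its ratio is then at least
$$\frac{2t+1}{t+2\epsilon}\ge\frac{2+1/t}{1+2\epsilon}\ge\frac{1+\phi}{1+2\epsilon}. \qquad\square$$

For the upper bound we take the waiting rule of SMARTSTART [1,2] and add a rule for abandoning a tour. Call a released request *pending* until a tour planned to include it has been completed. Let $L(t)$ be the length of a shortest tour from $O$ through the pending requests, and let $p(t)$ be the position of the server.

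**Algorithm** TURN BACK($\alpha$)
Between tours, the server waits at $O$ until some request is pending and $t\ge\alpha L(t)$. It then follows a shortest tour through the pending requests at full speed. When a request $(t,x)$ is released during the tour, the server tests whether
$$t+d(p(t),O)\le\alpha\,\big(t+d(x,O)\big).\tag{1}$$
If so, it abandons the tour and returns to $O$ at full speed along a shortest path. Otherwise it continues.

**Theorem 5.** TURN BACK($\alpha_K$) *is $(1+\alpha_K)$-competitive for homing* OL-ATSP *on every space of maximum asymmetry at most $K$.*

*Proof.* Write $\alpha=\alpha_K$ and $Q(a)=(K+1)a^2-(K-1)a-K$. By definition, $\alpha$ is the smallest $a\ge1$ with $Q(a)\ge0$. Since $Q(1)=2-K$ and $Q(\phi)=\phi^3>0$, we have $\alpha=1$ for $K\le2$, and $\alpha<\phi$ for all $K$. In particular, $1\le\alpha\le K$.

Let the last tour start at time $t_1$ and have length $L_1\le Z^*$. We are done if $t_1\le\alpha Z^*$. This holds if $t_1=0$ or the server was waiting just before $t_1$, because then $t_1$ is a release time or equals $\alpha L_1$. It also holds if at time $t_1$ the server has just returned from an abandoned tour, by (1) and the bound $t+d(x,O)\le Z^*$.

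In the remaining case, the preceding tour has length $L$, starts at a time $t_0\ge\alpha L$, and is completed at time $t_1=t_0+L$. Every request pending at $t_1$ was released during that tour and failed test (1). Among these requests, let $(t,x)$ be the one that the off-line server serves first, and put $y=t+d(x,O)\le Z^*$. One possible last tour goes to $x$ and then copies the off-line route. Therefore
$$L_1\le d(O,x)+Z^*-t\le Z^*+Ky-(K+1)t .$$

Put $w=t-t_0+d(p(t),O)$. The rest of the tour leads to $O$, so $0\le w\le L$. Bounded asymmetry gives $w\le(K+1)(t-t_0)$, and the failure of (1) gives $\alpha y<t_0+w$. Hence
$$
\begin{aligned}
Z^{\mathrm{OL}}-Z^*-\alpha y&\le t_0+L+(K-\alpha)y-(K+1)t\\
&\le L-w+\frac{K-\alpha}{\alpha}(t_0+w)-Kt_0 .
\end{aligned}
$$
The last expression is affine in $w$. At $w=0$ it equals $(L-t_0)+K(1/\alpha-1)t_0\le0$. At $w=L$, since $L\le t_0/\alpha$, it is at most
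$$t_0\Big(\frac{(K-\alpha)(\alpha+1)}{\alpha^2}-K\Big)=-\frac{t_0\,Q(\alpha)}{\alpha^2}\le0 .$$
It follows that $Z^{\mathrm{OL}}\le Z^*+\alpha y\le(1+\alpha)Z^*$. □

**Corollary 1.** *We have $c(K)=2$ for $1\le K\le2$. For every $K\ge1$,*
$$1+\phi-\frac{27}K\le c(K)\le1+\phi-\frac1{K+1}.$$

*Proof.* For every $c<2$ there is a symmetric space with no deterministic $c$-competitive algorithm for the homing problem [3]. Together with Theorem 5, this gives the first statement, and also the upper bound for $K\le2$. The lower bound follows from Theorem 4.

For $K\ge2$ we have $Q(\alpha_K)=0$ and $Q(\phi)=\phi^3$. On $[1,\phi]$ the derivative of $Q$ is at most $\sqrt5K+\phi^3\le\phi^3(K+1)$. Thus $\phi-\alpha_K\ge1/(K+1)$, and Theorem 5 gives the upper bound. □

## 6 Conclusions

The ratio $1+\phi$ for homing OL-ATSP can be lowered either by randomizing or by bounding the asymmetry. On general spaces, a randomized algorithm loses nothing in the worst case by running complete optimal tours from the origin. Only its departure times matter, and they can be optimized to any precision by linear programming.

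The linear programs of Theorem 1 grow very quickly with $m$, and we have not used them to narrow the interval $[2.395,2.436)$. Whether $R$ has a closed form is open. So are the exact value of $c(K)$ for $K>2$ and the largest $K$ for which $c(K)=2$.
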